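\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}

\title{Mixing, Minorization, and Hitting Times from a Fixed Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Peres and Sousi, and independently Oliveira, proved that the worst-case mixing time of a lazy reversible Markov chain is comparable to its worst-case hitting time of large sets. For most chains used in statistics both quantities are infinite. We prove an equivalence that holds separately for \emph{each} initial distribution, on any measurable space, with no spectral gap, drift or continuity assumption. If a lazy reversible chain with stationary law $\pi$ visits every set $A$ by time $t$ with probability at least $\pi(A)-\epsilon$, then at time $t+n$ its law is within $\epsilon+\sqrt{t/(en)}$ of $\pi$ in total variation. The converse is immediate, and the order $\sqrt{t/n}$ is optimal. For non-reversible chains the same holds for time averages, with a larger constant. For lazy reversible chains we deduce a characterization of cutoff from arbitrary starts, a minorization condition, and, on finite spaces, a conductance bound that involves only connected sets containing the starting point. We also prove a coupling inequality for these chains in which the two paths need only cross.
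\end{abstract}

\maketitle

\section{Introduction}

A Markov chain Monte Carlo (MCMC) algorithm is run from a particular starting point, and its user wants to know how long that run takes to converge. The standard rigorous answer is the drift-and-minorization method \cite{Ros95,MT94}, in which the minorization condition is usually the hard part. Anderson, Duanmu, Smith and Yang \cite{ADSY} proposed trading that condition for a statement about the hitting times of a single chain. Their tool is the equivalence of mixing and hitting times from \cite{PS15,Oli12}. That equivalence compares two suprema over all starting points, and on an unbounded space both are typically infinite. They therefore apply it to an auxiliary chain on a small set, and use a drift condition to return to the original chain.

This paper asks whether the detour is needed. Do the hitting times of a chain started at $x$ determine, by themselves, its mixing time from $x$?

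\emph{Expected} hitting times do not. Take three states $-1,0,1$. Let the chain move from $0$ to each of $\pm1$ with probability $\frac14$, move from $\pm1$ to $0$ with a small probability $p$, and otherwise stay put. Started at $0$, it mixes in $O(1)$ steps. However, the expected time to reach the large set $\{1\}$ has order $1/p$, and so does the relaxation time.

We show that hitting \emph{probabilities} do determine the mixing time, once each is compared with the stationary mass of the set being hit:

\begin{enumerate}
\item For lazy reversible chains, the resulting hitting time and the mixing time from the same start agree up to a factor $3\delta^{-2}$, if the accuracy is relaxed by $\delta$. The order $\delta^{-2}$ cannot be improved.
\item For any chain with a stationary distribution, hitting probabilities determine the convergence of the time-averaged law in the same sense.
\item The bounds involve no relaxation time, and nothing about other starting points. Slow regions that the chain is unlikely to visit matter only through their stationary mass.
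\end{enumerate}

These results concern the time needed to reach a given accuracy. They do not identify the asymptotic rate of convergence.

We now fix notation. Let $\cX$ be an arbitrary measurable space; all sets and functions below are measurable. Let $g$ be a transition kernel on $\cX$, with $t$-step kernel $g(x,t,\cdot)$ and a stationary probability measure $\pi$. We write $g^tf$ and $\mu g^t$ for its action on functions and measures, $\mu(f)=\int f\,d\mu$, and $\|\cdot\|_p$ for the norm of $L^p(\pi)$. Under $\P_\mu$, the process $\{X_t\}_{t\ge0}$ is the chain with $X_0\sim\mu$, and
\[
\tau(A)=\min\{t\ge0: X_t\in A\}.
\]
The lazy kernel is $g_L=\frac12(I+g)$. The worst-case equivalence is the following.

\begin{theorem}[\cite{PS15,Oli12}]\label{ThmClassic}
For $0<\alpha<\frac12$ there are constants $c_\alpha,c_\alpha'>0$ such that every finite irreducible reversible chain satisfies
\[
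c_\alpha'\,t_H(\alpha)\le t_L\le c_\alpha\,t_H(\alpha).
\]
Here $t_H(\alpha)=\sup\{\E_x[\tau(A)]:x\in\cX,\ \pi(A)\ge\alpha\}$, and $t_L$ is the least $t$ with $\sup_x\tv{g_L(x,t,\cdot)-\pi}\le\frac14$.
\end{theorem}

Our replacement for $t_H$ is built from the next quantity.

\begin{definition}
The \emph{distance to stationarity} and the \emph{hitting defect} from $\mu$ are
\begin{align*}
d_\mu(t)&=\sup_A\{\pi(A)-\P_\mu[X_t\in A]\}=\tv{\mu g^t-\pi},\\
h_\mu(t)&=\sup_A\{\pi(A)-\P_\mu[\tau(A)\le t]\}.
\end{align*}
\end{definition}

Both are non-increasing in $t$. We use the subscript $x$ when $\mu=\delta_x$. Taking complements gives
\begin{equation}\label{EqTrap}
h_\mu(t)=\sup_B\{\P_\mu[X_0,\dots,X_t\in B]-\pi(B)\}.
\end{equation}
Thus $h_\mu$ detects just one obstruction to mixing: the whole path stays in some set with probability greater than the mass of that set. We will prove that, for lazy reversible chains and up to a constant factor in time, there is no other obstruction.

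\subsection{Guide to Paper}

Section \ref{SecMain} states and proves the equivalence. Section \ref{SecAppl} treats post-processing of MCMC output, couplings and cutoff. Section \ref{SecComp} derives a minorization condition and a conductance bound, and shows that the main theorem is sharp. Two computations for finite chains are in the appendix.

\subsection{Previous Work}

Theorem \ref{ThmClassic} refines work of Aldous \cite{Ald82} and of Lov\'asz and Winkler \cite{LW98}. It was extended to strong Feller chains on general spaces in \cite{ADS}. The proofs in the finite case construct a stopping time at which the chain has law $\pi$, and bound its mean using worst-case hitting times. From a single start, a small hitting defect is a weaker hypothesis than the existence of a short stopping time. It follows even when the time is chosen after the whole path has been seen, and the Markov property fails at such times.

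The closest results for a fixed start are those of Basu, Hermon and Peres \cite{BHP17} and Hermon \cite{Her18}. For finite reversible chains they express the mixing time from $\mu$ through hitting times of large sets from $\mu$, up to an additive multiple of the relaxation time. This is precise when the relaxation time is small. It gives no useful bound in the three-state example above, or for a chain with no spectral gap. Mart\'inez and Ycart \cite{MY01} and Ledvinka and Rosenthal \cite{LR} relate cutoff to hitting times for one fixed chain whose starting point tends to infinity. Peres, Sauerwald, Sousi and Stauffer \cite{PSSS17} bound the worst-case mixing time by the worst-case time for two independent paths to intersect.

Our proof borrows three classical devices. The function $F$ in Lemma \ref{LemKey} is an index defined by a family of optimal stopping problems, as in \cite{Whi80,BEK04}. Its running maximum is handled as in \cite{AY79}. Its integral is estimated by Garsia's proof of the maximal ergodic lemma \cite{Gar65}. The use of the spectral theorem to remove a time average goes back at least to \cite{Ald82}.

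\section{Mixing and Hitting from a Fixed Start}\label{SecMain}

We call $g$ \emph{positive} if it is reversible with respect to $\pi$ and its spectrum on $L^2(\pi)$ lies in $[0,1]$. The lazy version of every reversible kernel is positive, which covers lazy Metropolis--Hastings chains. Every random-scan Gibbs sampler is positive too, being an average of orthogonal projections.

\begin{definition}
The \emph{mixing time} and \emph{hitting time} from $\mu$ at accuracy $\epsilon$ are
\[
t_m(\epsilon,\mu)=\min\{t:d_\mu(t)\le\epsilon\},\qquad
t_h(\epsilon,\mu)=\min\{t:h_\mu(t)\le\epsilon\},
\]
where $\min\emptyset=\infty$. The lazy and averaged distances are
\[
d^L_\mu(n)=\tv{\mu g_L^n-\pi},\qquad
\bar d_\mu(n)=\Big\|\frac1n\sum_{s=0}^{n-1}\mu g^s-\pi\Big\|_{\mathrm{TV}}.
\]
\end{definition}

Here is the main result. It is proved at the end of the section.

\begin{theorem}\label{ThmMain}
Let $g$ have stationary distribution $\pi$, let $\mu$ be any initial distribution, and let $t\ge0$ and $n\ge1$ be integers. Each of $d_\mu(n)$, $d^L_\mu(n)$ and $\bar d_\mu(n)$ is at least $h_\mu(n)$. In the other direction:
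\begin{enumerate}
\item[(a)] If $g$ is positive, then
\begin{equation}\label{EqMain}
d_\mu(t+n)\le h_\mu(t)+\sqrt{\frac{t}{en}}.
\end{equation}
Consequently, for all $\epsilon,\delta\in(0,1)$,
\begin{equation}\label{EqTimes}
t_h(\epsilon+\delta,\mu)\le t_m(\epsilon+\delta,\mu)\le\frac{3}{\delta^2}\,t_h(\epsilon,\mu).
\end{equation}
\item[(b)] If $g$ is reversible, then $d^L_\mu(2n)\le h_\mu(t)+3\sqrt{t/n}$.
\item[(c)] For every $g$, reversible or not, $\bar d_\mu(n)\le h_\mu(t)+3\sqrt{t/n}$.
\end{enumerate}
\end{theorem}

To see what has to be done, take $\phi=g^n\one_A$, so that we want a lower bound on $\E_\mu[\phi(X_t)]$. Applied to the level sets of $\phi$, a small hitting defect shows that $\max_{s\le t}\phi(X_s)$ has mean almost $\pi(\phi)$ or more. Along a stationary path $\phi$ moves slowly, so this maximum is close to $\phi(X_t)$. But a path started from $\mu$ may pass through sets of tiny measure on which $\phi$ changes quickly. The next lemma lowers $\phi$, at a small cost in $L^1(\pi)$, so that the maximum is controlled from \emph{every} start.

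\begin{lemma}\label{LemKey}
Let $g$ have stationary distribution $\pi$, let $\phi:\cX\to[0,1]$, and let $c>0$. There is a function $F$ with $0\le F\le\phi$ such that
\begin{equation}\label{EqCost}
\pi(\phi-F)\le\frac{\|\phi-g\phi\|_1}{2c},
\end{equation}
and such that, for every initial distribution $\mu$ and every $t\ge0$,
\begin{equation}\label{EqMax}
\E_\mu\Big[\max_{0\le s\le t}F(X_s)\Big]\le\E_\mu[\phi(X_t)]+ct.
\end{equation}
\end{lemma}

\begin{proof}
For $z\in[0,1]$ let $k_z=(z-\phi)_+$, and define
\[
v_z^0=k_z,\qquad v_z^{j+1}=\max\{k_z,\ gv_z^j-c\}.
\]
By induction, $v_z^j(x)$ lies in $[0,1]$, is non-decreasing in $j$, and is non-decreasing and $1$-Lipschitz in $z$. The limit $v_z(x)$ as $j\to\infty$ has the same properties in $z$, so it is jointly measurable in $(z,x)$. By monotone convergence,
\begin{equation}\label{EqBellman}
v_z=\max\{k_z,\ gv_z-c\}.
\end{equation}
One can read $v_z$ as the value of stopping the chain with reward $k_z$ and cost $c$ per step. Since $v_0=0$, we may define
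\[
F(x)=\max\{z\in[0,1]:v_z(x)=0\}.
\]
Then $v_z(x)=0$ exactly when $z\le F(x)$. In particular $F$ is measurable, and $F\le\phi$ because $v_z\ge k_z$.

We first prove \eqref{EqCost}. Fix $z$, and put $w=v_z-k_z\ge0$ and $E_z=\{w>0\}$. On $E_z$, equation \eqref{EqBellman} gives $w=gw+gk_z-k_z-c$. Off $E_z$ we have $w=0\le gw$. Hence
\[
w\le gw+\one_{E_z}\,(gk_z-k_z-c)
\]
everywhere. Integrate against $\pi$. As $\pi(gw)=\pi(w)$ and $\pi(gk_z)=\pi(k_z)$, we obtain
\[
c\,\pi(E_z)\le\pi\big((gk_z-k_z)_+\big)=\pi\big((k_z-gk_z)_+\big).
\]
Jensen's inequality gives $gk_z\ge(z-g\phi)_+$, and so $k_z-gk_z\le(g\phi-\phi)_+$. Therefore
\[
c\,\pi(E_z)\le\pi\big((g\phi-\phi)_+\big)=\tfrac12\|\phi-g\phi\|_1.
\]
If $F(x)<z\le\phi(x)$, then $v_z(x)>0=k_z(x)$, so $x\in E_z$. It follows that $\pi(\phi-F)\le\int_0^1\pi(E_z)\,dz$, which proves \eqref{EqCost}.

For \eqref{EqMax}, let $L_s=\max_{r\le s}F(X_r)$ and $U_s=v_{L_s}(X_s)$. Then $U_0=0$. We claim that
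\[
U_{s+1}=v_{L_s}(X_{s+1}).
\]
This is clear if $L_{s+1}=L_s$. Otherwise $L_s<L_{s+1}=F(X_{s+1})$, and both sides vanish. By the Markov property and \eqref{EqBellman},
\[
\E_\mu[U_{s+1}\mid X_0,\dots,X_s]=(gv_z)(X_s)\big|_{z=L_s}\le U_s+c.
\]
Thus $\E_\mu[U_t]\le ct$. Since $U_t\ge k_{L_t}(X_t)\ge L_t-\phi(X_t)$, this proves \eqref{EqMax}.
\end{proof}

The lemma yields an inequality valid for all chains. We include a parameter $\theta$ for use in Section \ref{SecComp}.

\begin{theorem}\label{ThmGeneral}
Let $g$ have stationary distribution $\pi$, and let $\theta>0$ and $\eta\ge0$. Suppose that $\P_\mu[\tau(A)\le t]\ge\theta\pi(A)-\eta$ for all $A$. Then every $\phi:\cX\to[0,1]$ satisfies
\[
\E_\mu[\phi(X_t)]\ge\theta\pi(\phi)-\eta-\sqrt{2\theta t\,\|\phi-g\phi\|_1}.
\]
\end{theorem}

\begin{proof}
Fix $c>0$ and take $F$ from Lemma \ref{LemKey}. The hypothesis, applied to the level sets of $F$, gives
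\[
\E_\mu\Big[\max_{s\le t}F(X_s)\Big]=\int_0^1\P_\mu[\tau(\{F>z\})\le t]\,dz\ge\theta\pi(F)-\eta.
\]
Combining this with \eqref{EqCost} and \eqref{EqMax},
\[
\E_\mu[\phi(X_t)]\ge\theta\pi(\phi)-\eta-ct-\frac{\theta\|\phi-g\phi\|_1}{2c}.
\]
Now take the supremum over $c>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Each of the three distances is attached to a mixture of the laws of $X_0,\dots,X_n$. Such a mixture gives $A$ mass at most $\P_\mu[\tau(A)\le n]$, which proves the lower bounds. For the upper bounds we use Theorem \ref{ThmGeneral} with $\theta=1$ and $\eta=h_\mu(t)$.

(a) Let $\phi=g^n\one_A$. We have $u^n(1-u)\le1/(en)$ for $u\in[0,1]$, so the spectral theorem gives
\begin{equation}\label{EqSpectral}
\|\phi-g\phi\|_1\le\|\phi-g\phi\|_2=\big\|(I-g)g^n(\one_A-\tfrac12)\big\|_2\le\frac1{2en}.
\end{equation}
Hence $\mu g^{t+n}(A)\ge\pi(A)-h_\mu(t)-\sqrt{t/(en)}$ for every $A$, which is \eqref{EqMain}. For \eqref{EqTimes}, let $t=t_h(\epsilon,\mu)$, which we may assume finite. If $t=0$, use $d_\mu(0)=h_\mu(0)$. Otherwise take $n=\lceil t/(e\delta^2)\rceil$, and note that $t+n\le3t/\delta^2$.

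(b) We may assume $n\ge9t$. Let $\phi=g_L^n\one_A$. Since $I-g=2(I-g_L)$ and $g_L$ is positive, \eqref{EqSpectral} gives $\|\phi-g\phi\|_1\le1/(en)$. Therefore
\[
\tv{\mu g^sg_L^n-\pi}\le h_\mu(t)+\sqrt{2t/(en)}
\]
for $s=t$. The same bound holds for $s>t$, because $g$ commutes with $g_L$ and contracts total variation. Now $\mu g_L^{2n}=\E[\mu g^Sg_L^n]$, where $S$ is binomial with parameters $n$ and $\frac12$. If $t=0$ then $\P[S<t]=0$. If $t\ge1$, Chebyshev's inequality gives $\P[S<t]\le4/n\le2\sqrt{t/n}$. Adding the two errors proves (b).

(c) We may assume $n\ge t$. Let $\phi=\frac1n\sum_{s<n}g^s\one_A$. The sum telescopes, so $|\phi-g\phi|\le1/n$ and $|\phi-g^t\phi|\le t/n$ everywhere. Hence $\mu(\phi)\ge\pi(A)-h_\mu(t)-\sqrt{2t/n}-t/n$, which proves (c).
\end{proof}

\section{Application to Burn-in, Couplings and Cutoff}\label{SecAppl}

\subsection{Application to Post-Processing of MCMC Output}

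A short run is often corrected afterwards, by choosing a burn-in from diagnostics or by thinning and reweighting the points (see \emph{e.g.}\ \cite{Ria22}). These procedures see the whole path. Nevertheless, up to a fixed tolerance, their worst-case bias is matched by the last point of a run that is longer by a constant factor.

\begin{corollary}\label{CorPost}
Let $g$ be positive. For each $A$, let $\hat p_A$ be a $[0,1]$-valued random variable, defined jointly with the chain started from $\mu$, that vanishes whenever none of $X_0,\dots,X_t$ lies in $A$. Then, for $n\ge1$,
\[
d_\mu(t+n)\le\sup_A\big|\E[\hat p_A]-\pi(A)\big|+\sqrt{t/(en)}.
\]
In particular, every random time $T\in\{0,\dots,t\}$, whether or not it is a stopping time, satisfies
\[
d_\mu(t+n)\le\tv{\mathrm{Law}(X_T)-\pi}+\sqrt{t/(en)}.
\]
\end{corollary}

\begin{proof}
We have $\E[\hat p_A]\le\P_\mu[\tau(A)\le t]$, so the supremum is at least $h_\mu(t)$. Apply \eqref{EqMain}. For the last statement take $\hat p_A=\one_A(X_T)$.
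\end{proof}

This covers all estimators $\sum_{s\le t}w_s\one_A(X_s)$ with random nonnegative weights summing to one. It says nothing about their variance, or about signed weights.

\subsection{Application to Paths that Cross}

The usual coupling inequality needs two chains to occupy the same state at the same time. Shift-coupling \cite{AT93} allows different times, but the paths must agree from then on, and the conclusion concerns time averages. For positive kernels, one common state is enough, under any coupling. The proof again compares a slowly varying function along the two paths.

\begin{theorem}\label{ThmCross}
Let $g$ be positive and $1\le t\le n$. Let $\{X_s\}$ and $\{Y_s\}$ be copies of the chain started from $\mu$ and $\pi$, coupled in any way. Let $\mathcal I$ be an event on which $\{X_0,\dots,X_t\}$ and $\{Y_0,\dots,Y_t\}$ have a common point. Then
\[
d_\mu(t+n)\le\P[\mathcal I^c]+9\sqrt{\frac tn\log\frac{en}{t}}.
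\]
\end{theorem}

\begin{proof}
Let $\phi=g^n\one_A$ and $\sigma=\sqrt{t/n}$. By the oscillation of a finite sequence we mean its maximum minus its minimum. Let $O$ be the oscillation of $\phi(Y_0),\dots,\phi(Y_{2t})$. Write
\[
\phi(Y_s)=\phi(Y_0)+M_s+\sum_{r<s}(g\phi-\phi)(Y_r),
\]
where $M$ is a martingale in the filtration of $Y$. As in \eqref{EqSpectral}, now using $u^{2n}(1-u^2)\le1/(en)$,
\[
\E[M_{2t}^2]=2t\big(\|\phi\|_2^2-\|g\phi\|_2^2\big)\le\frac{t}{2en}.
\]
Doob's inequality and \eqref{EqSpectral} give
\begin{equation}\label{EqOsc}
\E[O^2]^{1/2}\le4\sqrt{\frac{t}{2en}}+\frac{t}{en}\le2.1\,\sigma.
\end{equation}

Fix $a>0$ and put $q(a)=\P[O>a]$. Let $B$ be the set of states from which the oscillation of $\phi$ over times $0,\dots,t$ exceeds $a$ with probability greater than $\sqrt{q(a)}$. Consider three events:
\begin{enumerate}
\item $O>a$.
\item $Y$ visits $B$ by time $t$.
\item The first visit $\rho$ of $X$ to $B^c$ has $\rho\le t$, and the oscillation of $\phi(X_\rho),\dots,\phi(X_{\rho+t})$ exceeds $a$.
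\end{enumerate}
Each has probability at most $\sqrt{q(a)}$. This is clear for (1). If (2) has positive probability, the strong Markov property of $Y$ shows that (1) has conditional probability greater than $\sqrt{q(a)}$ given (2), which proves the bound for (2). For (3), use the strong Markov property of $X$ at $\rho$. Each event involves only one of the chains, so the coupling plays no part in these estimates.

Suppose that none of the three events occurs, and that $X_r=Y_s$ with $r,s\le t$. This state lies in $B^c$, so $\rho\le r\le t\le\rho+t$. Hence $|\phi(X_t)-\phi(X_r)|\le a$, and also $|\phi(Y_s)-\phi(Y_0)|\le a$. We conclude that
\[
\P\big[\mathcal I,\ |\phi(X_t)-\phi(Y_0)|>2a\big]\le3\sqrt{q(a)}.
\]
Integrating over $a$ gives
\[
|\mu g^{t+n}(A)-\pi(A)|\le\P[\mathcal I^c]+6\int_0^1\sqrt{q(a)}\,da.
\]
By Cauchy--Schwarz and \eqref{EqOsc}, the integral is at most
\[
\sigma+\Big(\int_\sigma^1aq(a)\,da\int_\sigma^1\frac{da}{a}\Big)^{1/2}
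\le\sigma\Big(1+1.05\sqrt{\log(n/t)}\Big)\le1.5\,\sigma\sqrt{\log(en/t)}.\qedhere
\]
\end{proof}

Theorem \ref{ThmCross} is a counterpart of the bound in \cite{PSSS17} for a single start and an arbitrary coupling. We do not know whether its logarithm is needed.

\subsection{Application to Cutoff}

Let $t_k$ and $w_k$ be positive integers with $w_k/t_k\to0$. We say that a sequence of non-increasing functions $f_k:\{0,1,\dots\}\to[0,1]$ has \emph{cutoff at $t_k$ with window $w_k$} if, as $c\to\infty$ through the integers,
\[
\liminf_k f_k(t_k-cw_k)\to1\qquad\text{and}\qquad\limsup_k f_k(t_k+cw_k)\to0.
\]
Hermon \cite{Her18} characterized cutoff from given initial distributions by hitting times of large sets, assuming that the relaxation time is negligible compared with the mixing time. He also noted that his characterization fails without that assumption. The hitting defect needs no such assumption.

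\begin{theorem}\label{ThmCutoff}
For any sequence of positive kernels $g_k$ and initial distributions $\mu_k$, the functions $d_{\mu_k}$ have cutoff at $t_k$ with window $w_k$ if and only if the functions $h_{\mu_k}$ do.
\end{theorem}

\begin{proof}
We show that every positive kernel satisfies, for $0\le s\le t$ and $n\ge1$,
\begin{align}
d_\mu(t+n)&\le h_\mu(t)+\big(1-h_\mu(s)\big)+\sqrt{\frac{t-s}{en}},\label{EqWindow}\\
1-h_\mu(s)&\le32\,\big(1-d_\mu(s)\big).\label{EqNearOne}
\end{align}
These suffice, since $h_\mu\le d_\mu$. Cutoff passes from $d$ to $h$ by \eqref{EqNearOne}. It passes from $h$ to $d$ by \eqref{EqWindow} with $s=t_k-cw_k$, $t=t_k+cw_k$ and $n=c^2w_k$.

Let $A$ and $G$ be sets. A path that hits $A\cap G$ by time $t$, and does not hit $G$ by time $s$, visits $A$ between times $s$ and $t$. So
\[
\P_{\mu g^s}[\tau(A)\le t-s]\ge\pi(A)-\pi(G^c)-h_\mu(t)-\P_\mu[\tau(G)\le s].
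\]
Optimizing over $G$ gives $h_{\mu g^s}(t-s)\le h_\mu(t)+1-h_\mu(s)$. Now \eqref{EqWindow} follows by applying \eqref{EqMain} to $\mu g^s$.

For \eqref{EqNearOne} we use, as in \cite{BHP17}, Starr's maximal inequality \cite{Sta66}: a reversible kernel satisfies $\|\sup_{j\ge0}|g^{2j}f|\|_2\le2\|f\|_2$. Choose $B$ with $\pi(B)+\mu g^s(B^c)=1-d_\mu(s)$, and let $G=\{\sup_{j\ge0}g^j\one_B\le\frac12\}$. Applying the inequality to $\one_B$ and $g\one_B$ gives $\|\sup_jg^j\one_B\|_2^2\le8\pi(B)$, so $\pi(G^c)\le32\pi(B)$. The strong Markov property gives $\P_\mu[\tau(G)\le s]\le2\mu g^s(B^c)$. Finally, $1-h_\mu(s)\le\pi(G^c)+\P_\mu[\tau(G)\le s]$.
\end{proof}

\section{Comparison to Minorization and Illustrative Examples}\label{SecComp}

A footnote in \cite{ADSY} raises the possibility of a precise equivalence between hitting and minorization conditions, after suitable changes to the definitions. Theorem \ref{ThmGeneral} gives one, with no drift condition. For positive $g$, it combines with \eqref{EqSpectral} to show that
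\[
\P_x[\tau(A)\le t]\ge\theta\pi(A)-\eta\quad\text{for all }A
\]
implies
\[
g(x,t+n,A)\ge\theta\pi(A)-\eta-\sqrt{\theta t/(en)}\quad\text{for all }A.
\]
Conversely, a lower bound on $g(x,t,A)$ is a lower bound on $\P_x[\tau(A)\le t]$. The constant $\theta$ is the same on both sides.

The additive error can be removed when the hitting condition holds on a set of positive measure.

\begin{theorem}\label{ThmMinor}
Let $g$ be positive, $\pi(C)>0$ and $0<\alpha<\frac12$. Suppose that
\[
H=\sup\{\E_x[\tau(A)]:x\in C,\ \pi(A)\ge\alpha\}<\infty,
\]
and let $N=\lceil768H/(1-2\alpha)^2\rceil$. Then, for all $x\in C$ and all $A$,
\[
g(x,2N,A)\ge\frac{1-2\alpha}{4}\,\pi(A\cap C).
\]
\end{theorem}

\begin{proof}
For $x\in C$, Markov's inequality gives
\begin{equation}\label{EqMarkov}
h_x(t)\le\max\{\alpha,\ H/(t+1)\}.
\end{equation}
Put $\delta=(1-2\alpha)/8$ and $\epsilon=\frac12-2\delta$. Then $\epsilon\ge\max\{\alpha,\frac14\}$, so $t_h(\epsilon,\delta_x)\le4H$. By \eqref{EqTimes}, $d_x(N)\le\frac12-\delta$ for every $x\in C$.

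Fix $x\in C$. Let $u$ be the minimum of $1$ and the $\pi$-density of the absolutely continuous part of $g(x,N,\cdot)$. Then $\pi(u)=1-d_x(N)\ge\frac12+\delta$. For $y\in C$ it follows that $g^Nu(y)\ge\pi(u)-d_y(N)\ge2\delta$. By reversibility,
\[
g(x,2N,A)\ge\int u\,g^N\one_A\,d\pi=\int_Ag^Nu\,d\pi\ge2\delta\,\pi(A\cap C).\qedhere
\]
\end{proof}

This is an ordinary minorization condition on $C$, as used in \cite{Ros95}. Its hypothesis concerns $g$ itself, whereas the hypothesis in \cite{ADSY} concerns a chain restricted to $C$. Taking $C=\cX$ and applying the theorem to $g_L$ recovers the upper bound of Theorem \ref{ThmClassic}, on any measurable space.

We next give a case in which few sets need to be checked. On a finite space, call a set \emph{connected} if it is connected in the graph of possible transitions. For a chain started at $x$, replacing $B$ in \eqref{EqTrap} by its component containing $x$ preserves the probability and does not increase $\pi(B)$. So only connected sets containing $x$ matter. For a birth-and-death chain these are the intervals around $x$. For general finite chains the same restriction appears in a conductance bound. Write $Q(B,B')=\sum_{y\in B}\pi(y)g(y,1,B')$.

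\begin{theorem}\label{ThmAnchored}
Let $g$ be finite, irreducible and positive. Fix $x\in\cX$, $0<\epsilon<\frac12$ and $0<\Phi\le1$. Suppose that
\begin{equation}\label{EqAnchored}
Q(B,B^c)\ge\Phi\,\pi(B)\quad\text{for all connected }B\ni x\text{ with }\pi(B)\le1-\epsilon.
\end{equation}
Then
\[
t_m(2\epsilon,\delta_x)\le\frac{27}{\epsilon^3\Phi^2}\log\frac{e}{\pi(x)}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{LemExit}, every set of measure at least $\epsilon$ is hit from $x$ in expected time at most $H=9\Phi^{-2}\log(e/\pi(x))$. As in \eqref{EqMarkov}, this gives $t_h(\epsilon,\delta_x)\le H/\epsilon$. Apply \eqref{EqTimes} with $\delta=\epsilon$.
\end{proof}

The worst-case conductance bounds of \cite{LK99,FR07} involve all sets, or all connected sets, wherever they lie. Condition \eqref{EqAnchored} allows arbitrarily deep traps of small total mass away from $x$. It therefore gives no bound on the relaxation time.

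Finally, we show that the error term in Theorem \ref{ThmMain} has the right order.

\begin{theorem}\label{ThmSharp}
There is a universal $c>0$ with the following property. For all $1\le t\le n$, there are a finite irreducible positive kernel and an initial distribution $\mu$ such that $h_\mu(t)=0$, while each of $d_\mu(t+n)$, $d_\mu^L(2n)$ and $\bar d_\mu(n)$ is at least $c\sqrt{t/n}$.
\end{theorem}

\begin{proof}
Take lazy simple random walk on the cycle $\mathbb Z_N$, with $N=4\lceil\sqrt n\rceil$. Let $u$ be its slowest cosine eigenfunction. Thus $|u|\le1$, $\pi(u)=0$ and $\pi(u^2)=\frac12$, and the eigenvalue satisfies $\lambda\ge1-10/N^2\ge1-\frac5{8n}$. With $c_0$ from Lemma \ref{LemCycle}, put
\[
\kappa=\frac{c_0\sqrt t}{2N}\le\frac12,\qquad\mu=(1+\kappa u)\pi.
\]
Let $A$ be any set and $a=\min\{\pi(A),\pi(A^c)\}$. Then $\mu(A)\ge\pi(A)-\kappa a$ and $\mu\ge\frac12\pi$. By Lemma \ref{LemCycle},
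\[
\P_\mu[\tau(A)\le t]\ge\mu(A)+\tfrac12\P_\pi[X_0\notin A,\ X_t\in A]\ge\pi(A)-\kappa a+\kappa a.
\]
So $h_\mu(t)=0$. Each of the three laws in the statement has density $1+\kappa\gamma u$ for some $\gamma\ge\lambda^{2n}\ge(3/8)^2$. Its distance from $\pi$ is $\frac12\kappa\gamma\,\pi(|u|)\ge\kappa\gamma/4$, which is at least a constant times $\sqrt{t/n}$.
\end{proof}

Taking $\epsilon=\delta$ small, this also shows that the order $\delta^{-2}$ in \eqref{EqTimes} is optimal.

The averaging in Theorem \ref{ThmMain}(c) cannot be replaced by laziness. Consider the walk on $\mathbb Z_N$ that holds or steps clockwise with equal probability. From any point it visits every state by time $3N$ with probability tending to $1$, but it needs order $N^2$ steps to mix.

\appendix

\section{Short Results on Exit Times and the Cycle}

The first lemma follows the level-set method of \cite{LK99,FR07}. Related exit-time estimates appear in \cite{DR09}. We include the proof for completeness.

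\begin{lemma}\label{LemExit}
Under the assumptions of Theorem \ref{ThmAnchored}, every $A$ with $\pi(A)\ge\epsilon$ satisfies $\E_x[\tau(A)]\le9\Phi^{-2}\log(e/\pi(x))$.
\end{lemma}

\begin{proof}
We may assume $x\notin A$. Let $u(y)\pi(y)$ be the expected number of visits to $y$ strictly before $\tau(A)$, starting from $x$. Then $u=0$ on $A$, and reversibility gives $(I-g)u=\one_{\{x\}}/\pi(x)$ on $A^c$. For real $s$, put $B_s=\{u\ge s\}$ and $m(s)=\pi(B_s)$, so that $\E_x[\tau(A)]=\int_0^\infty m(s)\,ds$.

Let $0<s\le\max u$, and let $D$ be a component of $B_s$. Summing $\pi(y)(I-g)u(y)$ over $D$ gives
\begin{equation}\label{EqFlux}
\sum_{y\in D,\ z\notin D}Q(\{y\},\{z\})\,\big(u(y)-u(z)\big)=\one_D(x).
\end{equation}
The left side is positive by irreducibility, so $x\in D$. Thus $B_s$ is connected and contains $x$, and $Q(B_s,B_s^c)\ge\Phi m(s)$ by \eqref{EqAnchored}.

Put $\ell=2/(\Phi m(s))$. By \eqref{EqFlux}, the edges leaving $B_s$ along which $u$ drops by more than $\ell$ have total weight at most $\Phi m(s)/2$. The other edges leaving $B_s$ therefore have weight at least $\Phi m(s)/2$, and they end in $B_{s-\ell}\setminus B_s$. The weight of the edges entering a set is at most its mass, so
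\[
m(s-\ell)\ge(1+\Phi/2)\,m(s).
\]

For $j\ge0$ let $m_j=\pi(x)(1+\Phi/2)^j$. The last display shows that the interval $\{s>0:m_j\le m(s)<m_{j+1}\}$ has length at most $2/(\Phi m_j)$. It therefore contributes at most $3/\Phi$ to the integral of $m$. These intervals cover $(0,\max u]$. Since $\log(1+\Phi/2)\ge\Phi/3$, at most $1+3\Phi^{-1}\log(1/\pi(x))$ of them are nonempty. The bound follows.
\end{proof}

\begin{lemma}\label{LemCycle}
There is a universal $c_0\in(0,1]$ such that lazy simple random walk on $\mathbb Z_N$ satisfies
\[
\P_\pi[X_0\notin A,\ X_t\in A]\ge c_0\frac{\sqrt t}{N}\min\{\pi(A),\pi(A^c)\}
\]
for all $A$ and all $1\le t\le N^2$.
\end{lemma}

\begin{proof}
Let $S_t$ be the displacement of the lazy walk on $\mathbb Z$, and let $r=\lceil\sqrt t\rceil\le\min\{t,N\}$. By the local central limit theorem, there is a universal $c_1\in(0,1]$ with $\P[S_t=j]\ge c_1/r$ whenever $|j|\le r$.

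The function $\omega(j)=\pi(A\triangle(A+j))$ is subadditive. For $0\le i\le r$, average the inequality $\omega(i)\le\omega(j)+\omega(i-j)$ over $0\le j\le r$ to get
\[
\omega(i)\le\frac2r\sum_{|j|\le r}\omega(j)\le\frac{2}{c_1}\E[\omega(S_t)].
\]
Every element of $\mathbb Z_N$ is a sum of at most $2N/r$ such numbers $i$. The average of $\omega$ over $\mathbb Z_N$ is $2\pi(A)\pi(A^c)$. Therefore
\[
\min\{\pi(A),\pi(A^c)\}\le2\pi(A)\pi(A^c)\le\frac{4N}{c_1r}\,\E[\omega(S_t)].
\]
The probability in the statement equals $\frac12\E[\omega(S_t)]$, so we may take $c_0=c_1/8$.
\end{proof}

\end{document}
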